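# Randomized low-rank approximations with independent blocks: accuracy is additive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a distribution of test vectors can be efficient for the randomized SVD at a small target rank and inefficient at a large one. It cannot. Suppose that independent random matrices are each known only to satisfy an error bound, on every input, at some rank, possibly rank one. Placed side by side, they satisfy a Gaussian-type spectral-norm bound at higher ranks, in which the number of samples is replaced by the sum of their accuracies. No isotropy, moment or small-ball condition is assumed, and the constants are explicit and asymptotically optimal. In particular, for every column distribution, the number of samples needed per unit of rank is nonincreasing in the rank, up to an absolute factor. We prove analogous results for the Frobenius norm and for oblivious subspace injections. We also show that, up to constants, the test matrices of Gaussian quality are exactly those that become subspace injections after their columns are recombined.

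## 1. Introduction

The randomized SVD approximates $A\in\mathbb R^{m\times n}$ by $QQ^\top A$, where the columns of $Q$ are an orthonormal basis for the range of $A\Omega$ and $\Omega\in\mathbb R^{n\times\ell}$ is random [8]. Saibaba and Międlar [15] asked what makes a distribution good for this purpose. For four classes of matrices with independent columns, they bounded the number of samples $\ell$ needed at target rank $k$. Some of their bounds grow like $k$, others like $k\log k$, and they left necessary conditions open.

Their table of sample sizes suggests a question that refers to no class of distributions. *How fast can the required number of samples grow with $k$?* More generally, if several independent test matrices each work at a small rank, at what rank does their concatenation work? Applying the hypothesis repeatedly to the residual does not answer this, because the rank-one tail of the residual still contains the other large singular values.

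**Contributions and outline.** Section 2 gives the background, Section 3 states the results, and Section 4 proves them.

1. The accuracies of independent blocks add, with asymptotically no loss (Theorem 3.2 and Proposition 3.9).
2. For every column distribution, the minimal sample size satisfies $\ell(k)/k\le152\,\ell(j)/j$ for $j\le k$. Thus rank one decides whether $O(k)$ samples suffice at all ranks (Corollary 3.3).
3. A constant-factor Frobenius guarantee at rank $j$ becomes a $(1+\varepsilon)$ guarantee at rank $k$ with $O(k/(j\varepsilon))$ copies, which is optimal (Theorem 3.5).
4. Subspace injection is sufficient for the spectral-norm bound and, after recombining columns, necessary (Theorem 3.7). Injections also amplify in dimension, without logarithmic loss (Theorem 3.8).

**Previous work.** Earlier general bounds start from probabilistic assumptions on the test matrix. Mendelson [12] bounds random sections of convex bodies under isotropy and a small-ball condition. Oymak and Tropp [14] obtain Gaussian thresholds for independent entries. The related bounds on smallest eigenvalues [10, 13, 17, 21] use a number of summands proportional to the dimension. Tropp's comparison theorem [19] can benefit from summands of high rank, but needs their second moments. Here a block is known only through its performance, and it is credited in proportion to that performance. We know of no earlier result of this kind.

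Camaño, Epperly, Meyer and Tropp [3] introduced oblivious subspace injections and proved that they give constant-factor Frobenius error. Townsend and Wang [18] showed that injectivity in dimension $k$ does not give relative error at rank $k$. Epperly and Webber [6] identified the minimax optimal test matrices. Yang [20] characterized those that match the Gaussian mean error for typical singular vectors, whereas we consider all inputs.

Our potential is the barrier of Batson, Spielman and Srivastava [2], randomized as in Srivastava and Vershynin [17] and treated variationally in the spirit of [1]. The new step, Lemma 4.2, turns a worst-case guarantee at small rank into an advance of this barrier. The necessity proof adapts the separation argument behind Maurey's factorization theorem [11].

**Cases outside the analysis.** The hypotheses must hold for all inputs, so sampling that depends on $A$, such as leverage score sampling, is excluded. We do not treat bounded oversampling $\ell=k+O(1)$, and we report no experiments.

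## 2. Background

Throughout, $c$ and $C$ are positive absolute constants, $\|\cdot\|_*$ is the nuclear norm, and $\operatorname{sr}(R)=\|R\|_F^2/\|R\|_2^2$ is the stable rank.

### 2.1. Randomized SVD

Write
$$E=E(A,\Omega)=(I-QQ^\top)A,\qquad T_k(A)=\sum_{i>k}\sigma_i(A)^2 .$$
Thus $T_k(A)=\|\Sigma_\perp\|_F^2$ in the notation of [15]. Since $\sigma_i(E)\le\sigma_i(A)$,
$$\|E\|_F^2\le k\|E\|_2^2+T_k(A).\tag{2.1}$$
The error depends only on the range of $\Omega$. The term $\|\Sigma_\perp\widehat\Omega_2\widehat\Omega_1^\dagger\|_2$ studied in [15] also depends on the basis of that range, so we work with $E$ itself.

### 2.2. Setup

A *form* is a self-adjoint operator $H$ on a subspace $\mathcal N\subseteq\mathbb R^n$. Its eigenvalues are $h_1(H)\le h_2(H)\le\cdots$, with $h_i(H)=\infty$ for $i>\dim\mathcal N$. We write $H+t$ for $H+tI$, and $H^\Omega$ for the compression of $H$ to $\mathcal N\cap\ker\Omega^\top$. Compression does not decrease any $h_i$. For $H\succeq0$, put
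$$\tau_j(H)=\sum_{i>j}1/h_i(H).$$

The *form of $A$* is the inverse of $A^\top A$ on $\mathcal N=\operatorname{range}(A^\top)$. The next lemma is the familiar description of the error by a section of an ellipsoid; compare [9].

**Lemma 2.1.** If $H$ is the form of $A$, then $\tau_k(H)=T_k(A)$ and $\sigma_i(E)^2=1/h_i(H^\Omega)$ for all $i$.

Our benchmark is a standard consequence of Gordon's theorem [7].

**Lemma 2.2.** If $\Omega\in\mathbb R^{n\times\ell}$ is standard Gaussian, $k\ge1$, and the denominator below is positive, then with probability at least $1-\delta$,
$$\|E\|_2\le\frac{\sqrt{T_k(A)}}{\sqrt{\ell-1}-\sqrt k-\sqrt{2\log(1/\delta)}}.$$

Both lemmas are proved in Section 4.1.

## 3. Main results

### 3.1. Independent accurate blocks

**Definition 3.1.** Let $j\ge1$ be an integer, $\rho>0$ and $p\in(0,1)$. A random matrix $\Omega$ with $n$ rows is *$(j,\rho,p)$-accurate* if every matrix $A$ with $n$ columns satisfies
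$$\mathbb P\{\|E(A,\Omega)\|_2^2\le T_j(A)/\rho\}\ge p .$$

The sub-Gaussian bounds of [15] have the shape $\|E\|_2^2\le C(\sigma_{k+1}^2+T_k/k)$. At $k=2j$, such a bound gives accuracy $\rho=cj$ at rank $j$.

A block that may fail has to be discounted. Let $\xi$ have the law $\chi^2_j/j$, let $t_p$ be its $p$-quantile, and set $\theta(j,p)=\mathbb E[\xi\,\mathbf 1\{\xi\le t_p\}]$. We will see that
$$\theta(j,p)\ge\max\Big\{\frac{\pi p^3}{6},\ p-\sqrt{\frac{2p(1-p)}{j}}\Big\}.\tag{3.1}$$
Also $\theta(j,p)\le p$. Hence $\theta(j,\frac12)>\frac1{16}$, and $\theta(j,p)/p\to1$ as $j\to\infty$ or $p\to1$.

**Theorem 3.2 (Accuracy is additive).** Let $\Omega=[\Omega_1\ \cdots\ \Omega_N]$, where the blocks are independent and $\Omega_i$ is $(j_i,\rho_i,p_i)$-accurate. Let $0<\theta_i\le\theta(j_i,p_i)$ and $\delta\in(0,1)$, and put
$$\mu=\sum_{i=1}^N\theta_i\rho_i,\qquad r=\mu-\sqrt{2\mu\,(\max_i\rho_i)\log(1/\delta)} .$$
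For every $A$ and every integer $1\le k<r$, with probability at least $1-\delta$,
$$\|A-QQ^\top A\|_2\le\frac{\sqrt{T_k(A)}}{\sqrt r-\sqrt k}.\tag{3.2}$$

*Proof.* See Section 4.2.

Comparing with Lemma 2.2, block $i$ is worth $\theta_i\rho_i$ Gaussian columns at every target rank. The blocks may have different sizes and laws, and the columns within a block may be arbitrarily dependent. The proof only needs each block to be accurate conditionally on the earlier ones.

### 3.2. Independent columns

Fix any distribution on $\mathbb R^n$. Let $\ell(k)\in\mathbb N\cup\{\infty\}$ be the least number of independent columns from this distribution that form a $(k,k,\frac12)$-accurate matrix.

**Corollary 3.3.** For $1\le j\le k$, a matrix with $\ell(j)\lceil128k/j+32\log(1/\delta)\rceil$ independent columns is $(k,k,1-\delta)$-accurate. In particular,
$$\frac{\ell(k)}k\le152\,\frac{\ell(j)}j,\qquad \ell(1)\le\sup_k\frac{\ell(k)}k\le152\,\ell(1).$$

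*Proof.* See Section 4.2.

So a distribution can need $k\log k$ samples at rank $k$ only if it already needs order $\log k$ samples at rank one. The ratio can decrease. For uniform coordinate sampling it is at least of order $n$ at rank one, and of order $\log n$ at rank $n$.

The rank-one test is often immediate. Suppose that $\mathbb E xx^\top\preceq I$ and $\mathbb P\{|v^\top x|\ge a\}\ge2p$ for all unit vectors $v$. With $v_1$ the leading right singular vector of $A$, the structural bound [8, Theorem 9.1] at rank one gives
$$\|E(A,x)\|_2^2\le T_1(A)+\|\Sigma_\perp V_\perp^\top x\|_2^2/(v_1^\top x)^2 .$$
By Markov's inequality, a single column is $(1,(1+a^{-2}p^{-1})^{-1},p)$-accurate. Theorem 3.2 then gives $\ell=O_{a,p}(k+\log(1/\delta))$. This removes the logarithmic factors and the dependence on $n$ from the log-concave and $\alpha$-sub-exponential bounds of [15]. Up to constants, this special case is also within reach of the small-ball method [12].

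### 3.3. Independent quasi-optimal blocks

**Definition 3.4.** For $K\ge1$, a random matrix $\Omega$ is *$(j,K)$-quasi-optimal* if $\mathbb P\{\|E(A,\Omega)\|_F^2\le KT_j(A)\}\ge\frac12$ for every $A$.

Such a block is $(j,1/K,\frac12)$-accurate, so Theorem 3.2 and (2.1) give relative error with $O(Kk/\varepsilon)$ blocks. The next result saves a factor $j$.

**Theorem 3.5.** Let $\Omega$ consist of $N$ independent $(j,K)$-quasi-optimal blocks. Let $k\ge j$ and $\varepsilon,\delta\in(0,1)$, and suppose that
$$N\ge C\Big(\frac{Kk}{j\varepsilon}+\log\frac1\delta\Big).$$
Then, for every $A$, $\|E\|_F^2\le(1+\varepsilon)T_k(A)$ with probability at least $1-\delta$.

*Proof.* See Section 4.3.

### 3.4. Subspace injections

The following definition is that of [3], with isotropy relaxed to an inequality.

**Definition 3.6.** For $\alpha\in(0,1]$, a random matrix $\Psi$ is a *$(k,\alpha,p)$-injection* if $\mathbb E\Psi\Psi^\top\preceq I$ and every subspace $\mathcal V$ of dimension at most $k$ satisfies
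$$\mathbb P\{\|\Psi^\top z\|_2^2\ge\alpha\|z\|_2^2\text{ for all }z\in\mathcal V\}\ge p .$$

**Theorem 3.7 (Sufficiency and necessity).**

(a) Let $d\ge3$ and $0<\beta<p$. Every $(k+d,\alpha,p)$-injection is $\big(k,\ \alpha\beta(d-2)/4,\ p-\beta\big)$-accurate.

(b) Let $\Omega\in\mathbb R^{n\times\ell}$ be $(k,\rho,1-\delta)$-accurate, with $\delta<\frac12$. There is a measurable $\ell\times\ell$ matrix $S=S(\Omega)$ such that $\Omega S$ is a $\big(k,\ \frac{\rho}{10(\rho+\ell)},\ 1-2\delta\big)$-injection.

*Proof.* See Section 4.4.

When $\ell=O(k)$, accuracy of order $k$ at a rank of order $k$ is therefore equivalent to constant injectivity of some $\Omega S$ in a dimension of order $k$. This also addresses the question in [15] of whether second moments are necessary. The matrix $\Omega$ need not have them, but a recombination with bounded second moment and good injectivity must exist.

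By (a) and (2.1), an injection of dimension $O(k/(\alpha\beta\varepsilon))$ gives Frobenius error $(1+\varepsilon)T_k(A)$ with probability $p-\beta$, even when $\alpha$ is far from one. This complements [18]. For two-sided embeddings, the passage from dimension to stable rank is due to Cohen, Nelson and Woodruff [5].

**Theorem 3.8.** Let $\Psi_1,\dots,\Psi_N$ be independent $(j,\alpha,\frac34)$-injections, with $j\ge4$. If $N\ge C\big(k/(\alpha j)+\log(1/\delta)\big)$, then $N^{-1/2}[\Psi_1\ \cdots\ \Psi_N]$ is a $(k,\alpha/256,1-\delta)$-injection.

*Proof.* See Section 4.4.

### 3.5. Summary, sharpness and applications

| Hypothesis on each block | Conclusion at rank $k$ | Order of the number of blocks |
|---|---|---|
| $(j,\rho,\frac12)$-accurate | $\Vert E\Vert_2^2\le T_k/k$ | $k/\rho+\log(1/\delta)$ |
| $(j,K)$-quasi-optimal | $\Vert E\Vert_F^2\le(1+\varepsilon)T_k$ | $Kk/(j\varepsilon)+\log(1/\delta)$ |
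| $(j,\alpha,\frac34)$-injection | injectivity $\alpha/256$ | $k/(\alpha j)+\log(1/\delta)$ |

The term $\log(1/\delta)$ is needed because each block may vanish with constant probability.

**Proposition 3.9 (Sharpness).**

(a) Fix $p,\delta,\kappa,\varepsilon\in(0,1)$. There is a sequence of instances of Theorem 3.2, with all $p_i=p$ and $k/r\to\kappa$, in which $\|E\|_2$ exceeds $1-\varepsilon$ times the bound (3.2) with probability tending to one.

(b) Let $j\le k$, $K\ge2$, $\varepsilon<c$ and $N\le cKk/(j\varepsilon)$. There are $N$ independent $(j,K)$-quasi-optimal blocks and a matrix $A$ for which $\|E\|_F^2>(1+\varepsilon)T_k(A)$ with probability greater than $\frac12$.

*Proof.* See Section 4.5.

Theorem 3.2 transfers to other algorithms. With $q$ steps of subspace iteration, the error is at most the $(2q+1)$st root of the bound (3.2) for $(AA^\top)^qA$, by [8, Theorem 9.2]. For $A\succeq0$, the Nyström error is $E^\top E$ with $E=E(A^{1/2},\Omega)$. Its spectral norm is therefore at most $\sum_{i>k}\lambda_i(A)/(\sqrt r-\sqrt k)^2$ with probability at least $1-\delta$.

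## 4. Proofs

When $A$ and $k$ are given, put $T=T_k(A)$. If $T_k(A)=0$, we run the argument with an arbitrary $T>0$ and let $T\downarrow0$. The form $H$ of $A$ satisfies
$$\operatorname{tr}(H+t)^{-1}\le k/t+T\qquad(t>0).\tag{4.1}$$

### 4.1. Auxiliary results

*Proof of Lemma 2.1.* The first identity is immediate. The map $y\mapsto z=A^\top y$ is a bijection from $\operatorname{range}(A)$ to $\mathcal N$, and $z^\top Hz=\|y\|_2^2$. Moreover, $\Omega^\top z=0$ exactly when $y\perp\operatorname{range}(A\Omega)$. The matrix $E^\top$ agrees with $A^\top$ on the space of these $y$ and vanishes on its orthogonal complement. The Courant–Fischer theorem gives the second identity. ∎

*Proof of Lemma 2.2.* Let $u=\sqrt{2\log(1/\delta)}$ and $\sqrt\rho=\sqrt{\ell-1}-\sqrt k-u$. Let $\mathcal S$ be the set of unit vectors $z\in\mathcal N$ with $z^\top Hz\le\rho/T$; we may assume it is nonempty. By Cauchy–Schwarz and (4.1) with $t=\sqrt{\rho k}/T$, its Gaussian width satisfies
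$$w(\mathcal S)^2\le(t+\rho/T)(k/t+T)=(\sqrt k+\sqrt\rho)^2 .$$
Gordon's theorem [7] states that, with probability at least $1-e^{-u^2/2}$,
$$\min_{z\in\mathcal S}\|\Omega^\top z\|_2\ge\mathbb E\chi_\ell-w(\mathcal S)-u .$$
Since $\mathbb E\chi_\ell>\sqrt{\ell-1}$, the right side is positive. Thus $h_1(H^\Omega)\ge\rho/T$. ∎

**Lemma 4.1.** Let $J\succeq0$ be a form with $\tau_j(J)\le D$, where $D>0$. If $\Omega$ is $(j,\rho,p)$-accurate, then $\mathbb P\{h_1(J^\Omega)\ge\rho/D\}\ge p$. If $\Omega$ is $(j,K)$-quasi-optimal, then $\mathbb P\{\tau_0(J^\Omega)\le KD\}\ge\frac12$.

*Proof.* Apply the hypothesis and Lemma 2.1 to $A=(J+t)^{-1/2}$, extended by zero to $\mathbb R^n$. The events $\{h_1(J^\Omega)+t\ge\rho/D\}$ and $\{\tau_0(J^\Omega+t)\le KD\}$ decrease to the stated events as $t\downarrow0$. ∎

The next lemma builds the inputs on which the blocks will be tested. The form $H_G$ below corresponds to a matrix with up to $j$ infinite singular values in random directions.

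**Lemma 4.2.** Let $H\succ0$ be a form on $\mathcal N$ with $\operatorname{tr}H^{-1}=D$. Let the columns $g_1,\dots,g_j$ of $G$ be independent standard Gaussian vectors in $\mathcal N$. Define the form $H_G\succeq0$ by
$$z^\top H_Gz=\min_{a\in\mathbb R^j}\|H^{1/2}z-H^{-1/2}Ga\|_2^2 .$$
Then $\tau_j(H_G)\le D$, and every fixed self-adjoint $R$ on $\mathcal N$ satisfies
$$\frac1j\,\mathbb E_G\operatorname{tr}(G^\top RH_GRG)\le\operatorname{tr}(RHR)-2\operatorname{tr}R+D.\tag{4.2}$$

*Proof.* We have $H-H_G=H^{1/2}\Pi H^{1/2}$, where $\Pi$ is the orthogonal projector onto $\operatorname{range}(H^{-1/2}G)$. This difference has rank at most $j$. Hence $h_{i+j}(H_G)\ge h_i(H)$, which proves the first claim.

For $z=Rg_i$, choose $a=e_i$ in the minimum. This gives
$$\mathbb E\,z^\top H_Gz\le\mathbb E\|(H^{1/2}R-H^{-1/2})g_i\|_2^2=\|H^{1/2}R-H^{-1/2}\|_F^2 .$$
The last expression is the right side of (4.2). ∎

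**Lemma 4.3.**

(a) Suppose that, conditionally on some $\sigma$-field, $W$ is a fixed convex combination of variables with law $\chi_j^2/j$. If $\mathbb P(\mathcal E)\ge p$, then $\mathbb E[\mathbf 1_{\mathcal E}W]\ge\theta(j,p)$. Moreover, (3.1) holds.

(b) Let $X_i\in[0,1]$ be adapted, with conditional mean at least $\theta_i$ given the past. With $\mu$ and $r$ as in Theorem 3.2, $\mathbb P\{\sum_i\rho_iX_i<r\}\le\delta$. Also
$$r\ge\mu/2-(\max_i\rho_i)\log(1/\delta).\tag{4.3}$$

*Proof.* (a) Pointwise, $\mathbf 1_{\mathcal E}W\ge t_p\mathbf 1_{\mathcal E}-(t_p-W)_+$. By convexity,
$$\mathbb E(t_p-W)_+\le\mathbb E(t_p-\xi)_+=pt_p-\theta(j,p).$$
This proves the first claim. Since $\xi$ is an average of $\chi^2_1$ variables, that claim also gives $\theta(j,p)\ge\theta(1,p)$. The $u$-quantile of $\chi_1^2$ is at least $\pi u^2/2$, and integration over $[0,p]$ gives $\theta(1,p)\ge\pi p^3/6$. The other bound in (3.1) is Cauchy–Schwarz for the covariance of $\xi$ and $\mathbf 1\{\xi\le t_p\}$.

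(b) For $t>0$, convexity bounds the conditional mean of $e^{-t\rho_iX_i}$ by
$$1-\theta_i(1-e^{-t\rho_i})\le\exp(-t\theta_i\rho_i+t^2\theta_i\rho_i^2/2).$$
Thus $\mathbb E\exp(-t\sum_i\rho_iX_i)\le\exp(-t\mu+t^2\mu\max_i\rho_i/2)$. Apply Markov's inequality and optimize over $t$. Inequality (4.3) follows from $\sqrt{2\mu x}\le\mu/2+x$. ∎

### 4.2. Independent accurate blocks

Fix $D>0$. The *barrier* $s_D(H)$ of a form $H$ is the unique $s<h_1(H)$ with $\operatorname{tr}(H-s)^{-1}=D$. On the zero space we put $s_D(H)=\infty$.

An *update* on $\mathcal N$ consists of a random subspace $\mathcal N'\subseteq\mathcal N$ and a random form $F\succeq0$ on $\mathcal N$. It sends a form $J$ to the compression $J^+$ of $J+F$ to $\mathcal N'$. We need $F\ne0$ only for Theorem 3.8.

**Proposition 4.4.** Let $\eta_0>0$. Suppose that $\mathbb P\{h_1(J^+)\ge\eta_0\}\ge p$ for every form $J\succeq0$ on $\mathcal N$ with $\tau_j(J)\le D$. Then for every form $H$ on $\mathcal N$ there is a function $X\in[0,1]$ of the update such that
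$$s_D(H^+)\ge s_D(H)+\eta_0X,\qquad\mathbb EX\ge\theta(j,p).$$

*Proof.* If $\mathcal N=\{0\}$, take $X=1$. Otherwise, subtract $s_D(H)$ from $H$, so that $H\succ0$, $\operatorname{tr}H^{-1}=D$ and $s_D(H)=0$.

Draw $G$ as in Lemma 4.2, independently of the update. Conditioning on $G$ shows that the event $\mathcal E=\{h_1(H_G^+)\ge\eta_0\}$ has probability at least $p$.

Let $\eta=s_D(H^+)$. If $\mathcal N'\ne\{0\}$, let $R=(H^+-\eta)^{-1}$, extended by zero to $\mathcal N$. Otherwise let $R$ be the identity on $\mathcal N$. In both cases $R$ does not depend on $G$. Put
$$W=\frac{\|RG\|_F^2}{j\|R\|_F^2},\qquad X=\mathbb E_G[\mathbf 1_{\mathcal E}W].$$
Given the update, diagonalizing $R$ shows that $W$ is a convex combination of $\chi_j^2/j$ variables. Hence $0\le X\le1$, and $\mathbb EX\ge\theta(j,p)$ by Lemma 4.3(a).

It remains to prove $\eta\ge\eta_0X$, and we may assume $\mathcal N'\ne\{0\}$. Then $\operatorname{tr}R=D$ and $\operatorname{tr}(R(H+F)R)=D+\eta\|R\|_F^2$. Adding $\operatorname{tr}(RFR)$ to both sides of (4.2) yields
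$$\frac1j\,\mathbb E_G\operatorname{tr}\big(G^\top R(H_G+F)RG\big)\le\eta\|R\|_F^2 .$$
The trace on the left is nonnegative. The columns of $RG$ lie in $\mathcal N'$, so on $\mathcal E$ this trace is at least $\eta_0\|RG\|_F^2$. Dividing by $\|R\|_F^2$ gives $\eta_0X\le\eta$. ∎

*Proof of Theorem 3.2.*

**Step 1. The initial barrier.** Let $H$ be the form of $A$, and set
$$t=\frac{\sqrt k(\sqrt r-\sqrt k)}T,\qquad D=\frac kt+T=\frac{T\sqrt r}{\sqrt r-\sqrt k}.$$
By (4.1), $s_D(H)\ge-t$.

**Step 2. Adding the blocks.** Put $H_0=H$ and $H_i=H_{i-1}^{\Omega_i}$, so that $H_N=H^\Omega$. Condition on the first $i-1$ blocks. By Lemma 4.1, Proposition 4.4 applies with $F=0$ and $\eta_0=\rho_i/D$. We obtain adapted variables $X_i\in[0,1]$, with conditional means at least $\theta_i$, such that
$$s_D(H_i)\ge s_D(H_{i-1})+\rho_iX_i/D .$$

**Step 3. The final barrier.** By Lemma 4.3(b), with probability at least $1-\delta$,
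$$h_1(H^\Omega)\ge s_D(H_N)\ge-t+\frac rD=\frac{(\sqrt r-\sqrt k)^2}{T}.$$
Lemma 2.1 turns this into (3.2). ∎

*Proof of Corollary 3.3.* Use $N=\lceil128k/j+32\log(1/\delta)\rceil$ blocks of $\ell(j)$ columns, with $\rho_i=j$ and $\theta_i=\frac1{16}$. By (4.3), $r\ge Nj/32-j\log(1/\delta)\ge4k$, so $(\sqrt r-\sqrt k)^2\ge k$. For $\delta=\frac12$ we have $N\le128k/j+24\le152k/j$. ∎

### 4.3. Independent quasi-optimal blocks

*Proof of Theorem 3.5.* A first group of $N_1$ blocks will control all but $j$ singular values of the residual. A second group will handle the rest. Let $H$ be the form of $A$ and let $D=2T$. By (4.1), $s_D(H)\ge-k/T$.

**Step 1. A barrier with lifted eigenvalues.** We construct forms $H_0=H$ and $H_i=H_{i-1}^{\Omega_i}+M_i$, with $M_i\succeq0$, whose barriers $s_i=s_D(H_i)$ satisfy
$$s_i-s_{i-1}-\frac{\operatorname{tr}M_i}j\ge\frac{j}{KD}X_i.\tag{4.4}$$
Here $X_i\in[0,1]$ has conditional mean at least $c_0=1/(3\cdot16^3)$. The construction stops if the dimension falls below $j$, and all later $X_i$ are then set to one.

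Condition on the past. Put $\widehat H=H_{i-1}-s_{i-1}$ and $J=\widehat H^{\Omega_i}$, and suppose first that $J$ acts on a space of dimension at least $j$. For $w\in[h_1(J),h_j(J)]$, define
$$M=(w-J)_+,\qquad\eta=s_D(J+M),\qquad R=(J+M-\eta)^{-1},$$
with $R$ extended by zero. These depend continuously on $w$. At $w=h_j(J)$, the largest eigenvalue of $R$ has multiplicity at least $j$, so $\operatorname{sr}(R)\ge j$.

Choose the least $w$ with $\operatorname{sr}(R)\ge j$ and set $M_i=M$, so that $s_i-s_{i-1}=\eta$. Either $M=0$ or $\operatorname{sr}(R)=j$. Since $R$ acts as $\|R\|_2I$ on the range of $M$, in both cases $\operatorname{tr}(RMR)=\|R\|_F^2\operatorname{tr}M/j$. Therefore
$$\operatorname{tr}(R\widehat HR)-2\operatorname{tr}R+D=\Big(\eta-\frac{\operatorname{tr}M}j\Big)\|R\|_F^2.\tag{4.5}$$
If the dimension falls below $j$ at this step, we do not need (4.4). We then define $X_i$ below using the identity on the domain of $\widehat H$ as $R$.

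Draw an independent $G$ as in Lemma 4.2 for $\widehat H$. The event $\mathcal E=\{\tau_0((\widehat H_G)^{\Omega_i})\le KD\}$ has probability at least $\frac12$, by Lemma 4.1. Put
$$Z=RG/\|R\|_F,\qquad X_i=j^{-2}\,\mathbb E_G[\mathbf 1_{\mathcal E}\|Z\|_*^2].$$
Since $\|Z\|_*^2\le j\|Z\|_F^2$, we have $X_i\le1$. On $\mathcal E$, the form $B=(\widehat H_G)^{\Omega_i}$ satisfies
$$\|Z\|_*^2\le\|B^{-1/2}\|_F^2\,\|B^{1/2}Z\|_F^2\le KD\operatorname{tr}(Z^\top\widehat H_GZ).$$
Together with (4.2) and (4.5), this proves (4.4).

To bound the mean of $X_i$, note that $\mathbb E[\mathbf 1_{\mathcal E}\|Z\|_F^2]\ge j/16$ by Lemma 4.3(a). Since $\operatorname{sr}(R)\ge j$, Gaussian fourth moments give
$$\mathbb E_G\operatorname{tr}\big((Z^\top Z)^2\big)=j+j(j+1)\frac{\operatorname{tr}R^4}{\|R\|_F^4}\le3j .$$
Now $\|Z\|_F^6\le\|Z\|_*^2\operatorname{tr}((Z^\top Z)^2)$. Hölder's inequality therefore gives $(j/16)^3\le j^2\,\mathbb EX_i\cdot3j$, that is, $\mathbb EX_i\ge c_0$.

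**Step 2. All but $j$ singular values.** Let $H'$ be the compression of $H$ by the first $N_1$ blocks. If $N_1\ge C(Kk/(j\varepsilon)+\log(2/\delta))$, Lemma 4.3(b) gives $\sum_iX_i\ge4Kk/(j\varepsilon)$ with probability at least $1-\delta/2$. We claim that on this event $h_j(H')\ge k/(\varepsilon T)$.

If the construction stopped, then $h_j(H')=\infty$. Otherwise $H_{N_1}-H'$ is positive semidefinite, with trace at most $\sum_i\operatorname{tr}M_i$. Average the inequality $H_{N_1}\succeq s_{N_1}I$ over the $j$ lowest eigenvectors of $H'$, and then sum (4.4):
$$h_j(H')\ge s_{N_1}-\frac1j\sum_i\operatorname{tr}M_i\ge-\frac kT+\frac{2k}{\varepsilon T}\ge\frac k{\varepsilon T}.$$
This proves the claim. Since $\tau_k(H')\le T$, it follows that $\tau_j(H')\le T':=(1+\varepsilon)T$.

**Step 3. The remaining singular values.** Let $J\succ0$ be any form with $\tau_j(J)\le T'$ and excess $e=\tau_0(J)-T'>0$. Let $v_i$ be its orthonormal eigenvectors and $a_i=1/h_i(J)$. Let $J_0$ be $J$ with its $j$ lowest eigenvalues replaced by zero, or all of them if there are fewer than $j$.

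For a fresh block $\Theta$, Lemma 4.1 gives $\tau_0(J_0^\Theta)\le KT'$ with probability at least $\frac12$. Call this event a success.

For a positive definite form $B$ on a subspace $\mathcal N'$ of the domain of $J$,
$$\tau_0(B)=\sum_i\sup_{0\ne z\in\mathcal N'}\frac{(v_i^\top z)^2}{z^\top Bz}.$$
On a success, let $b_i$ be the $i$th term for $B=J_0^\Theta$, so that $\sum_ib_i\le KT'$. For $B=J^\Theta$, the $i$th term is at most $a_i$. For $i\le j$ it is at most $a_ib_i/(a_i+b_i)$, because
$$z^\top Jz\ge(v_i^\top z)^2/a_i+z^\top J_0z .$$
Put $a=\sum_{i\le j}a_i$, so that $a\ge e$. By Cauchy–Schwarz,
$$\tau_0(J)-\tau_0(J^\Theta)\ge\sum_{i\le j}\frac{a_i^2}{a_i+b_i}\ge\frac{a^2}{a+KT'}\ge\frac{e^2}{e+KT'}.$$
A recursion of this type also appears in [4].

Thus each success either makes the excess nonpositive or increases $1/e$ by at least $1/(KT')$. Further compressions never increase $e$ or $\tau_j$. Starting from $H'$, Lemma 4.3(b) shows that $C(K/\varepsilon+\log(2/\delta))$ blocks bring the excess to at most $\varepsilon T'$ with probability at least $1-\delta/2$.

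On both events, Lemma 2.1 gives $\|E\|_F^2\le(1+\varepsilon)^2T$. Replacing $\varepsilon$ by $\varepsilon/3$ finishes the proof. ∎

### 4.4. Subspace injections

**Lemma 4.5.** Let $\Psi$ be a $(k+d,\alpha,p)$-injection, with $d\ge3$. Let $0<\beta<p$ and $\rho=\alpha\beta(d-2)/4$. If $J\succeq0$ is a form on $\mathcal N$ with $\tau_k(J)\le D$, then with probability at least $p-\beta$,
$$\|z\|_2\le\alpha^{-1/2}\|\Psi^\top z\|_2+\sqrt{(D/\rho)\,z^\top Jz}\qquad\text{for all }z\in\mathcal N.\tag{4.6}$$

*Proof.* Let $v_i$ be orthonormal eigenvectors of $J$, and let $\mathcal V_0$ be the span of the first $k$. Put $L=\sum_{i>k}h_i(J)^{-1/2}v_iv_i^\top$, so that $\|L\|_F^2\le D$.

Choose measurably a unit vector $z=z(\Psi)$ that maximizes the left side of (4.6) minus the right side. Write $z=z_0+bLu$, where $z_0\in\mathcal V_0$, $\|u\|_2=1$ and $0\le b\le\sqrt{z^\top Jz}$.

Let $G\in\mathbb R^{n\times d}$ be standard Gaussian and independent of $\Psi$, and put
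$$w=\frac{(I-uu^\top)GG^\top u}{\|G^\top u\|_2^2}.$$
Then $u+w\in\operatorname{range}(G)$. Given $\Psi$, the matrix $(I-uu^\top)G$ is independent of $G^\top u$, so
$$\mathbb E[ww^\top\mid\Psi]=(I-uu^\top)/(d-2).$$

The vector $\tilde z=z+bLw$ lies in $\mathcal V_0+\operatorname{range}(LG)$. This subspace has dimension at most $k+d$ and is independent of $\Psi$. Hence $\|\tilde z\|_2\le\alpha^{-1/2}\|\Psi^\top\tilde z\|_2$ with probability at least $p$. In that case
$$\|z\|_2\le\alpha^{-1/2}\|\Psi^\top z\|_2+bY,\qquad Y=\|Lw\|_2+\alpha^{-1/2}\|\Psi^\top Lw\|_2 .$$
Since $\mathbb E\|\Psi^\top L\|_F^2\le D$, we have $\mathbb EY^2\le4D/(\alpha(d-2))=\beta D/\rho$. So $Y^2\le D/\rho$ outside an event of probability at most $\beta$. ∎

*Proof of Theorem 3.7.* For (a), apply Lemma 4.5 to the form of $A$ with $D=T$, and restrict to $z\in\ker\Psi^\top$. We prove (b) in three steps.

**Step 1. A convex set.** For $Z\succeq0$, let $\lambda_{\mathcal V}(Z)$ be the minimum of $v^\top Zv$ over unit vectors $v\in\mathcal V$. Let $\mathcal C$ be the set of integrable maps $Z=Z(\Omega)\succeq0$ such that $\operatorname{range}Z\subseteq\operatorname{range}\Omega$ and
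$$\mathbb E\min\{1,\lambda_{\mathcal V}(Z)\}\ge1-\delta\qquad\text{whenever }1\le\dim\mathcal V\le k .$$
The integrand is concave in $Z$, so $\mathcal C$ is convex.

**Step 2. One element for each weight.** Let $M\succ0$ with $\operatorname{tr}M=1$. Let $M_0$ be $M$ with its eigenvalues capped at $1/\rho$, and put
$$Y=\Omega(\Omega^\top M_0\Omega)^\dagger\Omega^\top,\qquad Z=4Y/\rho .$$
The matrix $M_0^{1/2}YM_0^{1/2}$ is an orthogonal projector of rank at most $\ell$. Thus $\operatorname{tr}(M_0Y)\le\ell$ and $Y\preceq M_0^{-1}$. On the range of $M-M_0$ we have $M_0^{-1}=\rho I$, and so
$$\operatorname{tr}(MZ)\le4(1+\ell/\rho).\tag{4.7}$$

To see that $Z\in\mathcal C$, fix $\mathcal V$ and define a form on $\mathbb R^n$ by
$$z^\top Jz=\min_{v\in\mathcal V}\|M_0^{-1/2}(z-v)\|_2^2 .$$
As in Lemma 4.2, $\tau_k(J)\le\operatorname{tr}M_0\le1$. Hence $h_1(J^\Omega)\ge\rho$ with probability at least $1-\delta$.

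On this event, take a unit vector $v\in\mathcal V$, and put $u=M_0Yv$ and $z=v-u$. Then $\Omega^\top z=0$ and $u^\top M_0^{-1}u=v^\top Yv$. It follows that
$$\rho\|u\|_2^2\le v^\top Yv,\qquad\rho\|z\|_2^2\le z^\top Jz\le v^\top Yv .$$
Thus $1\le(\|u\|_2+\|z\|_2)^2\le v^\top Zv$, and $Z\in\mathcal C$.

**Step 3. Separation.** Let $\Lambda=5(1+\ell/\rho)$. Suppose that the convex set $\{\mathbb EZ:Z\in\mathcal C\}$ misses the open convex set $\{X:X\prec\Lambda I\}$. A separating functional is bounded above on the latter set, so it is given by a positive semidefinite matrix. After normalization, we obtain $M\succeq0$ with $\operatorname{tr}M=1$ and $\operatorname{tr}(M\,\mathbb EZ)\ge\Lambda$ for all $Z\in\mathcal C$. This contradicts (4.7) for the weight $(M+tI)/(1+nt)$ when $t>0$ is small.

So some $Z\in\mathcal C$ has $\mathbb EZ\prec\Lambda I$. Markov's inequality applied to $1-\min\{1,\lambda_{\mathcal V}(Z)\}$ gives $\mathbb P\{\lambda_{\mathcal V}(Z)<\frac12\}\le2\delta$. Take $S=(\Omega^\dagger Z\Omega^{\dagger\top}/\Lambda)^{1/2}$. Then $\Omega SS^\top\Omega^\top=Z/\Lambda$, so $\Omega S$ is an injection with $\alpha=1/(2\Lambda)$. ∎

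*Proof of Theorem 3.8.* The second-moment condition is clear. Fix $\mathcal V$ with $1\le\dim\mathcal V\le k$. Put $D=1$ and $\rho=\alpha(j-3)/16$. Use the updates on $\mathcal V$ with $\mathcal N'=\mathcal V$ and with $F$ the compression of $(\rho/\alpha)\Psi_i\Psi_i^\top$.

Apply Lemma 4.5 at rank one, with $d=j-1$ and $\beta=\frac14$. Squaring (4.6) shows that $h_1(J^+)\ge\rho/2$ with probability at least $\frac12$, whenever $J\succeq0$ and $\tau_1(J)\le1$.

Start from the zero form, whose barrier is at least $-k$. Proposition 4.4 and Lemma 4.3(b) give, with probability at least $1-\delta$,
$$\lambda_{\mathcal V}\Big(\sum_i\Psi_i\Psi_i^\top\Big)\ge\frac\alpha2\Big(\frac N{32}-\log\frac1\delta\Big)-\frac{16k}{j-3}.$$
This is at least $\alpha N/256$ when $N\ge64\log(1/\delta)$ and $N\ge2^{14}k/(\alpha j)$. ∎

### 4.5. Sharpness

*Proof of Proposition 3.9.* We use the two-level example of Witten and Candès [22]. Let $A=\operatorname{diag}(nI_k,I_{n-k})$, so that $T=n-k$.

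Let $\ell$ be the number of nonzero columns of $\Omega$. Let $\widehat\Omega_1$ and $\widehat\Omega_2$ be the first $k$ and the last $n-k$ rows of these columns. In both constructions $\widehat\Omega_2$ is standard Gaussian and $(k+\ell)/n\to0$, so $\sigma_\ell(\widehat\Omega_2)^2/T\to1$ in probability. The vectors $(y,-(\widehat\Omega_2^\top)^\dagger\widehat\Omega_1^\top y)$, for $y\in\mathbb R^k$, lie in $\ker\Omega^\top$. Hence
$$h_1(H^\Omega)\le\frac1{n^2}+\frac{\sigma_k(\widehat\Omega_1)^2}{\sigma_\ell(\widehat\Omega_2)^2},\qquad h_k(H^\Omega)\le\frac1{n^2}+\frac{\|\widehat\Omega_1\|_2^2}{\sigma_\ell(\widehat\Omega_2)^2}.\tag{4.8}$$

(a) Let each block be a standard Gaussian $n\times b$ matrix with probability $p'>p$, and zero otherwise. Choose $p'$ close to $p$, then $j$ large, and then $b$ large. By Lemma 2.2 and (3.1), the blocks are $(j,\rho,p)$-accurate for every $n$, with $\theta(j,p)\rho/(p'b)$ as close to one as desired.

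Take $\theta_i=\theta(j,p)$, and let $N\to\infty$ with $k=\lfloor\kappa r\rfloor$ and $n=N^2$. Then $\ell/N\to p'b$ in probability, and $r/N\to\theta(j,p)\rho$. By Silverstein's theorem [16], $\sigma_k(\widehat\Omega_1)/(\sqrt\ell-\sqrt k)\to1$ in probability. The first bound in (4.8) proves the claim.

(b) Use blocks $\Gamma G_i$, where $\Gamma=\operatorname{diag}(\sqrt{2/K}\,I_k,I_{n-k})$ and $G_i$ is standard Gaussian with $12j$ columns. By Lemma 2.2 and (2.1), $G_i$ is $(j,2)$-quasi-optimal. Since $E(A,\Gamma G_i)=E(A\Gamma,G_i)\Gamma^{-1}$ and $T_j(A\Gamma)\le T_j(A)$ for every $A$, the block $\Gamma G_i$ is $(j,K)$-quasi-optimal.

With probability at least $\frac34$,
$$\|\widehat\Omega_1\|_2^2\le C(k+\ell)/K\le13cCk/\varepsilon .$$
All $n-\ell$ eigenvalues of $H^\Omega$ are at most one. So, as $n\to\infty$, (4.8) gives with probability at least $\frac34-o(1)$
$$\frac{\|E\|_F^2}T\ge\frac{k/h_k(H^\Omega)+n-\ell-k}{T}\ge1+\frac{\varepsilon}{13cC}-o(1).$$
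This exceeds $1+\varepsilon$ if $c$ is small enough. ∎

## 5. Conclusions

A worst-case guarantee at one rank, even rank one, yields guarantees at all higher ranks with a proportional number of independent copies. To show that a column distribution needs only $O(k)$ samples at every rank, it is therefore enough to analyze a rank-one problem. Whenever that test succeeds, the sampled columns can be recombined into a subspace injection.

Three questions remain.

1. What is the best discount in Theorem 3.2 for fixed $j$ and $p$? Proposition 3.9 determines it only in the limit.
2. Is the factor $1/\alpha$ in the number of blocks in Theorem 3.8 necessary?
3. Can the recombination in Theorem 3.7(b) be computed efficiently from samples of $\Omega$?
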